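# Bounded-Leverage Bayesian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian factor models are commonly protected against outliers by a multivariate Student-$t$ likelihood. We show that this protection disappears in high dimension, and that a very small change to the prior restores it. For the model of Lee and Lee (2020), we find the exact number of outliers that breaks the posterior. Once the dimension $p$ exceeds the sample size $n$ by a constant, one corrupted entry is enough. We then condition the latent factors on an event of prior probability at least $1-3/n$, which says that no small group of observations has high leverage. Suppose that the error variances lie in a fixed interval, and that $k_0$ factors are present while up to $K$ are allowed. The resulting posterior for the trace-normalized covariance contracts in trace norm at the rate
$$\sqrt{(K+k_0\log n)/n}+\varepsilon\log(e/\varepsilon)$$
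when an adversary inspects the sample and replaces an unknown fraction $\varepsilon$ of it. This holds for every $p\ge n$, for misspecified degrees of freedom, and for elliptical data without moments. The second term is minimax optimal, and for bounded $K$ the first is optimal up to $\sqrt{\log n}$.

## 1 Introduction

A factor model writes a $p\times p$ covariance matrix as $\Omega=\Lambda\Lambda^T+\Sigma$, with a loading matrix $\Lambda$ of few columns and a diagonal matrix $\Sigma$. This makes covariance estimation possible when there are many more variables than observations. In Bayesian work, the multiplicative gamma process prior of Bhattacharya and Dunson (2011) is a standard way to shrink the loadings while leaving the number of factors open.

Posterior theory in high dimension has mostly concerned clean data. Pati et al. (2014) and Ohn et al. (2023) obtained contraction rates for sparse loadings and a common error variance. Chattopadhyay et al. (2024) treated strong factors by a pseudo-posterior. Ma and Liu (2022) observed that the prior can inflate the loadings when the dimension is large, and removed this effect by making the latent factors orthonormal.

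To handle heavy tails and outliers, Lee and Lee (2020) combined the multiplicative gamma process with a multivariate $t$ likelihood. They proved weak consistency for fixed $p$ and correctly specified degrees of freedom. Their theory does not cover outliers, and there is reason for concern. The unstructured $t$ estimator of scatter has breakdown point at most $1/(\nu+p)$ (Maronna, 1976; Dümbgen and Tyler, 2005), and a remote outlier keeps acting on the posterior through its direction (Arashi, 2026). Gagnon and Hayashi (2023) and Hamura et al. (2025) describe posteriors in other models as outliers tend to infinity. Such limits do not control outliers of moderate size in growing dimension.

Uniform guarantees are known for procedures other than Bayes' rule. Examples are matrix depth (Chen et al., 2018), the dimension-free covariance estimator of Abdalla and Zhivotovskiy (2022), and the $\rho$-posterior of Baraud and Birgé (2020). The closest result for factor models is due to Cen et al. (2026). For elliptical data with a fixed number of strong factors, they estimate the loading space at the rate $n^{-1/2}+p^{-1}+\varepsilon$, provided that the positions of the outliers are independent of the sample.

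This paper determines how the Student-$t$ factor posterior fails and how to repair it. The failure comes from a mismatch of sizes. An outlier gains log-likelihood of order $p$ by acquiring a factor of its own, while the normal prior on that factor involves only $n$ numbers. Hence configurations of the latent factors that are very unlikely a priori can dominate the posterior. We prove that deleting these configurations is enough. The posterior then tolerates a constant fraction of adversarial outliers, with the optimal dependence on that fraction, although the model has no component for outliers. We know of no earlier contraction theorem under such contamination for a factor posterior with dense loadings, unequal error variances and $p\ge n$.

The event that we condition on is a version of the stability and resilience conditions of Diakonikolas et al. (2019) and Steinhardt et al. (2018). It is also related to incoherence in robust principal component analysis (Xu et al., 2012). Here it is imposed only on the low-dimensional latent factors, through the prior.

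Sect. 2 reviews the Student-$t$ model. Sect. 3 introduces the constrained model and states the results, and Sect. 4 discusses their limits. The proofs are in the Appendix.

## 2 Student-$t$ Infinite Factor Models

The model of Lee and Lee (2020) can be written as
$$y_i=\gamma_i^{-1/2}(\Lambda\eta_i+\Sigma^{1/2}\epsilon_i),\qquad i=1,\dots,n, \tag{1}$$
with independent $\eta_i\sim\mathcal N_k(0,I)$, $\epsilon_i\sim\mathcal N_p(0,I)$ and $\gamma_i\sim\mathrm{Ga}(\nu/2,\nu/2)$. Their latent factor is our $\gamma_i^{-1/2}\eta_i$. The value $\nu>0$ is fixed, and $y_i\mid\Omega\sim t_p(\nu,0,\Omega)$. The prior is
$$\begin{gathered}
\lambda_{jh}\mid\phi_{jh},\tau_h\sim\mathcal N(0,\phi_{jh}^{-1}\tau_h^{-1}),\quad \phi_{jh}\sim\mathrm{Ga}(\kappa/2,\kappa/2),\quad \tau_h=\textstyle\prod_{l\le h}\delta_l,\\
\delta_1\sim\mathrm{Ga}(a_1,1),\quad \delta_l\sim\mathrm{Ga}(a_2,1)\ \ (l\ge2),\quad \sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma),
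\end{gathered} \tag{2}$$
where $\Sigma=\operatorname{diag}(\sigma_j^2)$. The hyperparameters $a_1,a_2$ may be fixed or random. As in their sampler, we take $a_1>2$ and $a_2>3$.

Let $H$ be the $n\times k$ matrix with rows $\eta_i^T$, and let $H_S$ consist of the rows in $S\subset\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Put $N=\nu+p$.

When the radial distribution of the data is unknown, $\Omega$ is determined only up to a scalar. We therefore use the loss
$$D(\Omega,\Omega_0)=\Big\|\frac{\Omega}{\operatorname{tr}\Omega}-\frac{\Omega_0}{\operatorname{tr}\Omega_0}\Big\|_* .$$
It equals twice the largest error, over all subspaces, in the proportion of variance assigned to the subspace.

## 3 Bounded-Leverage Bayesian Factor Models

### 3.1 Model

We keep Eq. 1. The number of factors $k$ has a prior on $\{1,\dots,K\}$, where $K$ may grow with $n$. The error variances have the prior in Eq. 2, restricted to $[1/L,L]$ for a fixed $L>1$, and are independent of $(k,\Lambda)$. The prior on $(k,\Lambda)$ only needs to satisfy the following condition for some constant $A$.

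**(P)** For all $l\le K$, $s\in(0,1)$ and $\Lambda^*\in\mathbb R^{p\times l}$ with $\|\Lambda^*\|_F^2\le p\log n$,
$$\Pi\big(k=l,\ \|\Lambda-\Lambda^*\|_F\le s\sqrt p\big)\ge (s/n)^{Apl}.$$

The multiplicative gamma process with a uniform prior on $k$ satisfies (P) when $K\le n$ and $n\ge3$. To see this, restrict $\delta_1,\dots,\delta_l$ to $[1,1+1/l]$, which has probability at least $(c/l)^l$. Given these values, the loadings are independent with densities at least $c(1+|x|)^{-\kappa-1}$. By the arithmetic-geometric mean inequality, the box of half-width $s/\sqrt l$ around $\Lambda^*$ then has probability at least $(cs/\sqrt l)^{pl}(2+\sqrt{\log n})^{-(\kappa+1)pl}$.

Define
$$h(x)=x\log(e/x),\quad h(0)=0,\qquad \omega=4\sqrt{(K+\log n)/n}.$$
The function $h$ is increasing, concave and subadditive on $[0,1]$. For a constant $B$, consider the events
$$\mathcal E_0=\big\{\|H^TH/n-I\|\le\omega\big\},\qquad
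\mathcal E=\mathcal E_0\cap\big\{\|H_S\|^2/n\le B\,h(|S|/n)+\omega\ \text{ for all }S\big\}. \tag{3}$$
On $\mathcal E_0$, the quantity $\|H_S\|^2/n$ is essentially the joint leverage of the observations in $S$ in a regression on $H$. The *bounded-leverage factor model* is the model above conditioned on $\mathcal E$. Its posterior is $\Pi(\cdot\mid Y,\mathcal E)$.

The event $\mathcal E$ involves neither the data, nor $p$, nor the number of outliers. If $B\ge32$ and $\omega\le1/32$, then $\Pi(\mathcal E)\ge1-3/n$ by Lemma A.2. The total variation distance between the constrained and unconstrained posteriors is $\Pi(\mathcal E^c\mid Y)$. Its mean under the unconstrained prior predictive distribution is therefore at most $3/n$.

### 3.2 Inference

The constraint does not alter the full conditionals of $\Lambda$, $\Sigma$ or the shrinkage parameters. To update the latent variables of observation $i$, put $Q=(I+\Lambda^T\Sigma^{-1}\Lambda)^{-1}$ and propose
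$$\gamma_i\sim\mathrm{Ga}\Big(\frac N2,\frac{\nu+y_i^T\Omega^{-1}y_i}2\Big),\qquad
\eta_i\mid\gamma_i\sim\mathcal N_k\big(\gamma_i^{1/2}Q\Lambda^T\Sigma^{-1}y_i,\,Q\big).$$
The Metropolis-Hastings rule accepts exactly when the new $H$ lies in $\mathcal E$. Changing $k$ requires a trans-dimensional move.

Among sets of a given size, $\|H_S\|$ is maximized by the indices of the largest $|u^T\eta_i|$ for some direction $u$. Their order is constant on each cell cut out by the hyperplanes $u^T(\eta_i\pm\eta_l)=0$. So membership in $\mathcal E$ can be checked on $n^{O(k)}$ sets, whatever the value of $p$.

### 3.3 Theoretical Properties

We begin with the unconstrained model. Fix any $n-m$ observations. Say that $m$ outliers *break* the posterior if the posterior laws of $\operatorname{tr}\Omega$ are not tight as the other $m$ observations range over $\mathbb R^p$.

**Theorem 3.1.** *Consider Eqs. 1 and 2 with $\kappa\le4$ and any prior for $k$ on $\{1,2,\dots,\infty\}$. Let $\alpha=\min(\kappa,2a_\sigma)$, or $\alpha=\kappa$ if the error variances are restricted to $[1/L,L]$. Then $m$ outliers break the posterior if and only if*
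$$m(\nu+p)\ge n+\alpha .$$
*In that case, sending the first entry of each of the $m$ observations to infinity makes $\operatorname{tr}\Omega$ diverge in posterior probability.*

The application in Lee and Lee (2020) has $p=2905$ and $n=36$ or $82$, so a single entry suffices there. One might blame the heavy tails of the loading prior, or hope that orthonormality of the factors is a cure. The next result rules out both.

**Theorem 3.2.** *Let $p\ge n\ge3$ and take any prior as in Sect. 3.1. There are constants $t,C>0$ such that the following holds whenever $K\le tn$ and $C\log p\le m\le tn$. If $n-m$ observations are independent $t_p(\nu,0,I)$ and the other $m$ equal $(1,\dots,1)^T$, then*
$$\mathbb E\,\Pi\big(D(\Omega,I)\le t\mid Y\big)\le e^{-p}\quad\text{and}\quad \mathbb E\,\Pi\big(D(\Omega,I)\le t\mid Y,\mathcal E_0\big)\le e^{-p}.$$

For the main theorem, the uncorrupted sample is generated as follows.

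**(D)** $x_i=r_i(\Lambda_0f_i+\Sigma_0^{1/2}z_i)$, and $\Omega_0=\Lambda_0\Lambda_0^T+\Sigma_0$.

- The matrix $\Lambda_0$ is $p\times k_0$, with $1\le k_0\le K$ and $\|\Lambda_0\|_F^2\le Lp$. The matrix $\Sigma_0$ is diagonal with entries $\sigma_{0j}^2\in[1/L,L]$.
- The $f_i$ are i.i.d. and centered with identity covariance. The $z_{ij}$ are centered with variance one, and independent of each other and of the $f_i$.
- For some $M\ge2$, we have $\mathbb E e^{z_{ij}^2/M^2}\le2$ and $\mathbb Ee^{(u^Tf_i)^2/M^2}\le2$ for all unit vectors $u$.
- The scales $r_i>0$ are arbitrary and may depend on everything else.

**Theorem 3.3.** *Assume (P) and (D), with $p\ge n\ge3$ and $B\ge48M^2$. For $\varepsilon\in[0,1]$, put*
$$R=\sqrt{\frac{K+k_0\log n}{n}}+\varepsilon\log\frac e\varepsilon .$$
*There is a constant $C$, depending only on $\nu,a_\sigma,b_\sigma,L,M,A,B$, such that if $R\le1/C$, the following holds with probability at least $1-C/n$. For all scales with $\sum_ir_i^{-2}\le p\log n$, and for every $Y$ that differs from $(x_1,\dots,x_n)$ in at most $\varepsilon n$ observations,*
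$$\mathbb E\big[D(\Omega,\Omega_0)\mid Y,\mathcal E\big]\le CR. \tag{4}$$
*Moreover, with $c_\Sigma=(p^{-1}\operatorname{tr}\Sigma^{-1}\Sigma_0)^{-1/2}\in[1/L,L]$,*
$$\Pi\big(\|\Lambda\Lambda^T-c_\Sigma^2\Lambda_0\Lambda_0^T\|_*>CpR\ \big|\ Y,\mathcal E\big)\le e^{-p}. \tag{5}$$

**Theorem 3.4.** *Let $p\ge2$. For every estimator $\hat\Omega$, there are a distribution satisfying (D) with $k_0=1$ and $r_i=1$, and a corruption of at most $\varepsilon n$ observations, under which*
$$D(\hat\Omega,\Omega_0)\ge c\,\{n^{-1/2}+\varepsilon\log(e/\varepsilon)\}$$
*with probability at least $1/4$. Here $c>0$ is an absolute constant.*

Theorem 3.3 places no upper bound on $p$ or on the $r_i$. Its condition on the scales holds with probability tending to one for normal data and for multivariate $t$ data with any fixed degrees of freedom, whatever $\nu$ the model uses. By convexity, Eq. 4 also bounds the loss of the posterior mean of $\Omega/\operatorname{tr}\Omega$.

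The number of factors is recovered as well. Suppose that the nonzero eigenvalues of $\Lambda_0\Lambda_0^T$ are at least $gp$ and that $R<g/(2CL^2)$. By Eq. 5 and Weyl's inequality, exactly $\operatorname{rank}\Lambda_0$ eigenvalues of $\Lambda\Lambda^T$ exceed $gp/(2L^2)$, with posterior probability at least $1-e^{-p}$.

## 4 Discussion

With bounded error variances, at most $K$ factors and the multiplicative gamma process, Theorems 3.1 and 3.3 concern two Bayesian models at total variation distance at most $3/n$. For $p\ge n+4$, the first is broken by one entry, while the second withstands a constant fraction of arbitrary observations. That nearby models can have very different posteriors is known (Owhadi et al., 2015). Here the difference works in favor of robustness.

The result has limits. The tolerated fraction is a small constant that we have not optimized. The error variances must lie in a known interval, and $K$ must be small compared with $n$. The loss detects only factors whose share of the total variance exceeds the order of $R$, so very weak sparse factors are not covered. Theorem 3.4 concerns the whole sub-Gaussian class in (D), and we do not claim that the logarithm in the outlier term is needed for exactly normal factors. For the loading space alone, the rate of Cen et al. (2026) has no logarithms. Finally, we have not bounded the mixing time of the sampler in Sect. 3.2.

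## Appendix

Constants $C,c_1,\dots$ depend only on the fixed quantities in the theorem being proved, and $C$ may change from line to line. Write $\langle u,v\rangle_\Sigma=u^T\Sigma^{-1}v$, with norm $|\cdot|_\Sigma$. When the error variances lie in $[1/L,L]$, this norm is within a factor $\sqrt L$ of the Euclidean norm.

### Preliminary Lemmas

The first lemma bounds the influence of an observation in terms of its fitted signal alone.

**Lemma A.1.** *Let $\psi(\theta)$ be the density of $y$ in Eq. 1 given $\Lambda\eta=\theta$ and $\Sigma$, with $\gamma$ integrated out. For every $y\in\mathbb R^p$,*
$$|\log\psi(\theta)-\log\psi(\theta')|\le\big(\sqrt N+2|\theta'|_\Sigma+2|\theta-\theta'|_\Sigma\big)|\theta-\theta'|_\Sigma,$$
$$\mathbb E\big[|\gamma^{1/2}y-\theta|_\Sigma^2\mid y,\theta,\Sigma\big]\le3N+5|\theta|_\Sigma^2 .$$

*Proof.* Put $s=\gamma^{1/2}(\nu+|y|_\Sigma^2)^{1/2}$ and $g=y/(\nu+|y|_\Sigma^2)^{1/2}$, so that $|g|_\Sigma\le1$ and $\gamma^{1/2}y=sg$. As a function of $\theta$,
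$$\psi(\theta)\propto e^{-|\theta|_\Sigma^2/2}\int_0^\infty s^{N-1}e^{-s^2/2+s\langle g,\theta\rangle_\Sigma}\,ds .$$
The integrand is proportional to the conditional density of $s$. Integration by parts gives $\mathbb Es^2=N+\langle g,\theta\rangle_\Sigma\,\mathbb Es$. Hence $\mathbb Es\le\sqrt N+|\theta|_\Sigma$ and $\mathbb Es^2\le\frac32(N+|\theta|_\Sigma^2)$, which proves the second claim. In the $\Sigma$ inner product, the gradient of $\log\psi$ is $(\mathbb Es)g-\theta$. Its norm is at most $\sqrt N+2|\theta|_\Sigma$, which proves the first. ∎

Let $F$ and $Z$ have rows $f_i^T$ and $z_i^T$, and put $C_1=8M^2$.

**Lemma A.2.** *Assume (D), $p\ge n$ and $\omega\le1/32$. With probability at least $1-C/n$,*
$$\|F_S\|^2/n\le C_1\{h(|S|/n)+\omega^2\}\quad\text{for all }S, \tag{6}$$
$$\|F^TF/n-I\|\le C\omega,\quad \sum_i|\Lambda_0f_i|^4\le Cnp^2,\quad \|Z\|\le C\sqrt p,\quad \min_i|z_i|^2\ge p/2, \tag{7}$$
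$$\sum_{i,j}u_iw_j(z_{ij}^2-1)\le Cp\quad\text{whenever }|u|\le1,\ \max_j|w_j|\le1. \tag{8}$$
*Also, $\Pi(\mathcal E)\ge1-3/n$ if $B\ge32$.*

*Proof.* For $|S|=j$ and a unit vector $u$, Markov's inequality gives $\mathbb P(|F_Su|^2>M^2x)\le2^je^{-x}$. Take $x=j\log(2en/j)+k_0\log5+2\log n$. Sum over $j$, over $S$, and over a $1/2$-net of the sphere of size at most $5^{k_0}$. With probability at least $1-1/n$ we obtain $\|F_S\|^2\le4M^2x$ for all $S$, which implies Eq. 6.

The first and third bounds in Eq. 7 are the standard bounds for sub-Gaussian matrices (Vershynin, 2018, Theorems 4.6.1 and 4.4.5). The second follows from Chebyshev's inequality, since Minkowski's inequality gives $\mathbb E|\Lambda_0f_i|^8\le Cp^4$. The fourth follows from Bernstein's inequality.

For a fixed unit vector $u$ and $w\in\{-1,1\}^p$, Bernstein's inequality shows that the sum in Eq. 8 exceeds $xp$, for $x\ge1$, with probability at most $2e^{-cxp}$. A union bound over the $2^p$ sign vectors and a net of size $5^n$ proves Eq. 8.

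Finally, the singular values of a standard normal $n\times k$ matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $x=\sqrt{2\log n}$ gives $\Pi(\mathcal E_0)\ge1-2/n$. Eq. 6 applied to $H$, with $M=2$, gives the remaining constraints with probability at least $1-1/n$. ∎

The next lemma is the main device. Starting from any $H\in\mathcal E$, it installs the true factors on the good observations, nearly preserves the fit to all other observations, and stays inside $\mathcal E$.

**Lemma A.3.** *Let $H\in\mathcal E$, let $F$ satisfy Eq. 6, and let $B\ge6C_1$. Split $\{1,\dots,n\}$ into $G$ and $J$, with $|J|\le\bar\varepsilon n$ and $F_G^TF_G\succeq nI/2$. Suppose that*
$$\rho:=Bh(\bar\varepsilon)+\omega\le\tfrac14,\qquad \zeta:=\bar\varepsilon+(2C_1+1)\omega\le\tfrac12 .$$
*Define*
$$T=(H_G^TH_G)^{-1}H_G^TF_G,\qquad F'_G=F_G,\qquad F'_J=(1-\zeta)H_JT,$$
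*and put $\Gamma=F'^TF'/n$ and $H'=F'\Gamma^{-1/2}$. Then every $n\times k_0$ matrix whose entries are within $n^{-2}$ of those of $H'$ lies in $\mathcal E$.*

*Proof.* We have $\|H_J\|^2\le n\rho$ and $H_G^TH_G\succeq n(1-\omega-\rho)I\succeq nI/2$, so $T$ is well defined. Take $u$ with $|F'u|^2=n$. Then $|u|^2\le2$. Since $H_GTu$ is an orthogonal projection of $F_Gu$,
$$n(1-\omega)|Tu|^2\le|HTu|^2\le|F_Gu|^2+|H_JTu|^2\le n+2\zeta n\rho|Tu|^2 .$$
As $\omega+2\zeta\rho\le\zeta$, it follows that $|Tu|^2\le1/(1-\zeta)$.

For a set $S$, put $x=|S\cap J|/n\le\zeta$ and $x'=|S\cap G|/n$. Eqs. 3 and 6 give
$$|F'_Su|^2/n\le(1-\zeta)\{Bh(x)+\omega\}+2C_1\{h(x')+\omega^2\}\le(1-\zeta)Bh(x)+2C_1h(x')+\omega-\omega^2 .$$
We claim that
$$|F'_Su|^2/n\le Bh(x+x')+\omega-\omega^2. \tag{9}$$
This is clear if $x'=0$. Otherwise there are three cases.

- If $x+x'\ge1/11$, then $Bh(x+x')\ge1\ge|F'_Su|^2/n$.
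- If $x'\le x^2$, then $h(x')\le h(x^2)\le2xh(x)\le2\zeta h(x)$. Hence $2C_1h(x')\le\zeta Bh(x)$.
- If $x'>x^2$ and $x+x'<1/11$, then $x'\ge(x+x')^2/4$, so $\log(e/x')\le3\log\{1/(x+x')\}$. By concavity, $h(x')\le3\{h(x+x')-h(x)\}$. Hence $2C_1h(x')\le B\{h(x+x')-h(x)\}$.

Each case gives Eq. 9. Thus $H'^TH'=nI$, and $H'$ satisfies every constraint in Eq. 3 with slack at least $\omega^2$. An entrywise perturbation of size $n^{-2}$ has operator norm at most $1/n$. It changes each constrained quantity by at most $3n^{-3/2}\le\omega^2$. ∎

### Proof of Theorem 3.1

Up to a factor free of $\Omega$, the likelihood of one observation is
$$\ell(y;\Omega)=(\det\Omega)^{-1/2}\Big(\frac{\nu+|y|^2}{\nu+y^T\Omega^{-1}y}\Big)^{N/2}.$$
Let $s=1\wedge\min_j\sigma_j^2$. For every $y$,
$$s^{N/2}\le(\det\Omega)^{1/2}\ell(y;\Omega)\le\min\big\{(1\vee\|\Omega\|)^{N/2},\,(1+|y|^2/\nu)^{N/2}\big\}.$$
The lower bound shows that the normalizing constant of the posterior is bounded away from zero, uniformly in the data. Use the first upper bound for the outliers and the second for the fixed observations. Since $\det\Omega\ge s^p(1\vee\|\Omega\|)$,
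$$\prod_i\ell(y_i;\Omega)\le C\,s^{-np/2}(1\vee\|\Omega\|)^{(mN-n)/2}, \tag{10}$$
where $C$ may depend on $n$, $p$ and the fixed observations, but not on the outliers.

The variable $1/s$ has all prior moments. We show that $\|\Omega\|^{1/2}\le\|\Lambda\|_F+\max_j\sigma_j$ has moments of every order $q\in(0,\alpha)$. This is clear for the $\sigma_j$. Column $h$ of $\Lambda$ is $\tau_h^{-1/2}$ times an independent vector of $t_\kappa$ variables. Because $q<4$, $a_1>2$ and $\mathbb E(\delta_l^{-2}\mid a_2)\le1/2$ for $l\ge2$, we have $\mathbb E\tau_h^{-q/2}\le C_q2^{-hq/4}$. Summing over columns, by Minkowski's inequality or by subadditivity if $q<1$, gives $\mathbb E\|\Lambda\|_F^q<\infty$.

If $mN-n<\alpha$, Hölder's inequality now shows that the right side of Eq. 10 is integrable under the prior. All the posteriors are then dominated by one finite measure, and so they are tight.

Suppose instead that $mN-n\ge\alpha$, and let the first entries of the outliers tend to infinity. The likelihood of each outlier converges to $(\det\Omega)^{-1/2}\{(\Omega^{-1})_{11}\}^{-N/2}$. Let $x=\lambda_{11}$ if $\alpha=\kappa$, and $x=\sigma_1$ otherwise. Hold the $\tau_h$ and all other entries of $\Lambda$ and $\Sigma$ fixed.

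As $x\to\infty$, we have $\det\Omega\asymp x^2$. The $(1,1)$ minor does not involve $x$, so $(\Omega^{-1})_{11}\asymp x^{-2}$. The limiting likelihood of the sample is therefore at least a multiple of $x^{mN-n}$, while the conditional prior density of $x$ is of order $x^{-\alpha-1}$. The limiting likelihood thus has infinite prior integral. By Fatou's lemma, the normalizing constant diverges. By Eq. 10, the integral over any set on which $\operatorname{tr}\Omega$ is bounded stays bounded. The posterior probability of such a set therefore tends to zero. ∎

### Proof of Theorem 3.2

Let $v=(1,\dots,1)^T$ and $U=\{D(\Omega,I)\le t\}$, with $t\le1/32$. The constants below do not depend on $t$. On $U$, the $K$ largest eigenvalues of $\Omega$ sum to at most $(t+K/p)\operatorname{tr}\Omega\le2t\operatorname{tr}\Omega$. Consequently
$$\operatorname{tr}\Omega\le2Lp,\qquad \|\Omega\|\le4Ltp,\qquad\|\Lambda\|_F^2\le4Ltp\qquad\text{on }U. \tag{11}$$
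Let $W=\{k=1,\ |\Lambda-v|\le1/p,\ \sigma_j^2\in[1,1+1/p]\text{ for all }j\}$. By (P), $\Pi(W)\ge e^{-Cp\log p}$. Divide the likelihood of each clean observation by its true density. For any fixed parameters and latent factors, the product of these ratios has expectation one.

*The unconstrained posterior.* Each outlier contributes $(\det\Omega)^{-1/2}(\nu+v^T\Omega^{-1}v)^{-N/2}$. By Eq. 11, this is at most $(4L^2t)^{N/2}$ on $U$. On $W$ we have $\Omega\succeq I$, $\det\Omega\le Cp$ and $v^T\Omega^{-1}v\le1+|v-\Lambda|^2\le2$. There each outlier contributes at least $(Cp)^{-1/2}(\nu+2)^{-N/2}$, and each clean ratio is at least $(Cp)^{-1/2}$. Hence
$$\mathbb E\,\Pi(U\mid Y)\le e^{Cp\log p}(Ct)^{mN/2}. \tag{12}$$

*The posterior given $\mathcal E_0$.* Now keep $H$, and put $\theta_i=\Lambda\eta_i$ and $b=\sqrt{n/m}$. Each outlier contributes
$$(\det\Sigma)^{-1/2}\int_0^\infty a^{N-1}\exp\{-\nu a^2/2-|av-\theta_i|_\Sigma^2/2\}\,da .$$
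Since $|av-\theta_i|_\Sigma^2\ge(a\sqrt p-|\theta_i|)^2/L$, normal moment bounds show that this is at most $C^N(1+|\theta_i|^2/p)^{N/2}$. On $U\cap\mathcal E_0$ we have $\sum_i|\theta_i|^2\le Ctnp$. By the arithmetic-geometric mean inequality and $m\le tn$, the product over the outliers is at most $(Ctb^2)^{mN/2}$.

For the denominator, take $W$ and require $\eta_i$ to be within $p^{-2}$ of $b$ for the outliers and of $0$ for the clean observations. This set lies in $\mathcal E_0$ and has prior probability at least $e^{-Cp\log p}$. On it, each clean ratio is at least $1/C$, by Lemma A.1 with $\theta'=0$. Each outlier has $|\theta_i-bv|\le1$. Integrating over $a\in[b,b+1/p]$ shows that it contributes at least $p^{-1}b^{N-1}e^{-Cb^2}$. So Eq. 12 also holds for $\Pi(U\mid Y,\mathcal E_0)$.

Choose $t$ so that $Ct\le e^{-2}$ in Eq. 12. Both bounds are then at most $e^{-p}$ when $m\ge(C+1)\log p$. ∎

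### Proof of Theorem 3.3

We work on the event of Lemma A.2, after which the argument is deterministic in the data. By enlarging $C$, we may take $R$ as small, and hence $n$ as large, as needed. In particular, $F$ satisfies the constraints on subsets in Eq. 3. Put
$$\theta_i=\Lambda\eta_i,\qquad\theta_{0i}=\Lambda_0f_i,\qquad e_i=\Sigma_0^{1/2}z_i,\qquad t_i=1+|\theta_{0i}|^2/p .$$
By Eq. 7, $|e_i|^2\le Cp$ and $\sum_it_i^2\le Cn$. In Steps 1–4 we condition on an arbitrary $\Sigma$ in the support of the prior, and write $c=c_\Sigma$.

**Step 1: exceptional observations.** Fix a point $(k,\Lambda,H)$ with $H\in\mathcal E$. Let
$$q_i=|e_i|_\Sigma^2+\nu r_i^{-2}\ge p/(2L^2).$$
Let $\pi_i$ be the squared length of the projection of $e_i$ onto the span of the columns of $\Lambda$ and $\Lambda_0$, both taken in the $\Sigma$ inner product. This span has dimension at most $2K$, so Eq. 7 gives $\sum_i\pi_i\le CKp$.

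Let $J$ consist of the corrupted indices, those with $\pi_i>q_i/16$, and those with $t_i>1/\omega$. Let $G$ be its complement. The set $J$ depends on the point, but always
$$|J|/n\le\bar\varepsilon:=\varepsilon+C\omega^2 .$$
Define $\rho$ and $\zeta$ as in Lemma A.3. Then $\omega\le\rho\le CR$ and $\zeta\le C\rho$. Both $H_G^TH_G/n$ and $F_G^TF_G/n$ are within $C\rho$ of the identity. Thus Lemma A.3 applies, with $\|T\|\le2$ and $\|\Gamma\|\le3$.

Let $\Delta$ have rows $(\theta_i-c\theta_{0i})^T$ for $i\in G$, and define $\delta\ge0$ by
$$np\,\delta^2=\sum_{i\in G}|\theta_i-c\theta_{0i}|^2/t_i .$$
At most $Cn/x^2$ indices have $t_i>x$. Hence, for every unit vector $u$,
$$\sum_{i\in G}t_i(u^T\eta_i)^2=\int_0^{1/\omega}\sum_{i\in G:\,t_i>x}(u^T\eta_i)^2\,dx\le n\int_0^{1/\omega}\big\{Bh(1\wedge Cx^{-2})+\omega\big\}\,dx\le Cn .$$
The same holds for $F$. By the Cauchy-Schwarz inequality,
$$\|H_G^T\Delta\|_F+\|F_G^T\Delta\|_F\le Cn\sqrt p\,\delta. \tag{13}$$
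Since $\Lambda^T-cT\Lambda_0^T=(H_G^TH_G)^{-1}H_G^T\Delta$, it follows that
$$\|\Lambda^T-cT\Lambda_0^T\|_F\le C\sqrt p\,\delta,\qquad\|\Lambda\|_F\le C\sqrt p\,(1+\delta). \tag{14}$$

**Step 2: the likelihood of the good observations.** For an uncorrupted index $i$, use the variable $b_i=\gamma_i^{1/2}r_i$. Up to a factor free of $\theta$, which we drop from now on, the function in Lemma A.1 is
$$\psi_i(\theta)=\int_0^\infty\exp\big\{-V_i(b)-\tfrac12|d|_\Sigma^2+b\langle e_i,d\rangle_\Sigma\big\}\,db,\qquad d=\theta-b\theta_{0i}, \tag{15}$$
where $V_i(b)=q_i(b^2-c^2)/2-(N-1)\log(b/c)$. Since $V_i(c)=0$ and $V_i''\ge q_i$,
$$V_i(b)\ge q_i(b-c)^2/4-V_i'(c)^2/q_i .$$
Put $\xi_i=|e_i|_\Sigma^2-p/c^2=\sum_j(\sigma_{0j}^2/\sigma_j^2)(z_{ij}^2-1)$. Eq. 8 gives $\sum_i\xi_i^2\le Cp^2$. Also $V_i'(c)=c\xi_i+c\nu r_i^{-2}+(1-\nu)/c$. Using $q_i\ge\max\{p/(2L^2),\nu r_i^{-2}\}$, we obtain
$$\sum_iV_i'(c)^2/q_i\le C\Big(p+\sum_ir_i^{-2}\Big)\le Cp\log n .$$

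Now take $i\in G$ and $\theta=\theta_i$. The vector $d$ lies in the span that defines $\pi_i$, so
$$b\langle e_i,d\rangle_\Sigma\le\tfrac14|d|_\Sigma^2+b^2\pi_i\le\tfrac14|d|_\Sigma^2+2c^2\pi_i+\tfrac18q_i(b-c)^2 .$$
Define $X_i(b)=|\theta_i-b\theta_{0i}|^2+p(b-c)^2$. For a constant $c_1>0$, the exponent in Eq. 15 is then at most
$$V_i'(c)^2/q_i+2c^2\pi_i-2c_1X_i(b)-q_i(b-c)^2/16 .$$
By the Cauchy-Schwarz inequality, $X_i(b)\ge|\theta_i-c\theta_{0i}|^2/t_i$ for every $b$. Let $\tilde\psi_i$ be the integral in Eq. 15 at $\theta_i$, with the extra factor $e^{c_1X_i(b)}$ in the integrand. Since $\int e^{-q_i(b-c)^2/16}db\le1$ and $p(K+\log n)\le np\omega^2$,
$$\sum_{i\in G}\log\tilde\psi_i\le-c_1np\,\delta^2+Cnp\,\omega^2. \tag{16}$$

**Step 3: a comparison set.** Take $F'$, $\Gamma$ and $H'$ from Lemma A.3, and put $\Lambda'=c\Lambda_0\Gamma^{1/2}$. Then $H'\Lambda'^T=cF'\Lambda_0^T$ and $\|\Lambda'\|_F^2\le Cp\le p\log n$. Let $W$ be the set of points $(k_0,\Lambda'',H'')$ such that $\|\Lambda''-\Lambda'\|_F\le\sqrt p/n^2$ and $H''$ is entrywise within $n^{-2}$ of $H'$.

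By Lemma A.3, $W\subset\mathcal E$. Since $\|H'\|_F^2=nk_0$, the normal probability of the box for $H''$ is at least $e^{-Cnk_0\log n}$. Together with (P) and $p\ge n$, this gives
$$\Pi(W\mid\mathcal E)\ge e^{-Cpk_0\log n}. \tag{17}$$
Fix a point of $W$, with signals $\theta_i''$. The matrix $\Xi=H''\Lambda''^T-cF'\Lambda_0^T$ satisfies $\|\Xi\|_F\le C\sqrt p/n\le\sqrt{p/n}$.

For $i\in G$, restrict the integral for $\psi_i(\theta_i'')$ to $b\in[c-1/n,c]$. There $V_i(b)\le Cp/n$ and $|d|\le u_i:=|\Xi_i|+|\theta_{0i}|/n$, where $\Xi_i$ is row $i$ of $\Xi$. We have $\sum_iu_i^2\le Cp/n$ and $\sum_i|e_i|u_i\le Cp$. Therefore
$$\sum_{i\in G}\log\psi_i(\theta_i'')\ge-n\log n-Cp\ge-Cnp\,\omega^2. \tag{18}$$

For $i\in J$, the differences $\theta_i-\theta_i''$ are the rows of
$$H_J(\Lambda^T-cT\Lambda_0^T)+c\zeta H_JT\Lambda_0^T-\Xi_J .$$
Use $\|H_J\|^2\le n\rho$, Eq. 14 and $\rho\ge n^{-1/2}$ to get
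$$\sum_{i\in J}|\theta_i-\theta_i''|^2\le Cnp\rho(\delta+\rho)^2,\qquad\sum_{i\in J}\big(N+|\theta_i''|^2\big)\le Cnp\rho .$$
Lemma A.1 and the Cauchy-Schwarz inequality now give, whatever the values of these observations,
$$\sum_{i\in J}\{\log\psi_i(\theta_i)-\log\psi_i(\theta_i'')\}\le Cnp\,\rho\,(\rho+\delta+\delta^2)\le c_1np\,\delta^2+Cnp\,\rho^2. \tag{19}$$
The last inequality uses that $\rho$ is small.

**Step 4: an exponential moment.** Let $\mathcal Z=\int\prod_i\psi_i(\theta_i)\,d\Pi(k,\Lambda,H\mid\mathcal E)$. Bound $\mathcal Z$ from below by the integral over $W$. Eqs. 16–19 give
$$\frac1{\mathcal Z}\prod_{i\in G}\tilde\psi_i\prod_{i\in J}\psi_i(\theta_i)\le\exp(Cpk_0\log n+Cnp\rho^2)\le e^{CnpR^2}.$$
Although $W$ depends on the point fixed in Step 1, this bound does not, so we may integrate it over the prior of that point. With $X=\sum_{i\in G}X_i(b_i)$, the result is
$$\mathbb E\big[e^{c_1X}\mid Y,\Sigma,\mathcal E\big]\le e^{CnpR^2}.$$
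This holds for every $\Sigma$, and hence also after averaging over $\Sigma$. From now on, probabilities and expectations refer to the joint constrained posterior. Put $\chi=\sqrt{X/(np)}$, so that $\chi\ge\delta$. By the inequalities of Jensen and Markov, and since $nR^2\ge1$,
$$\mathbb E\chi^2\le CR^2,\qquad\mathbb P(\chi>CR)\le e^{-p}. \tag{20}$$

**Step 5: the loadings.** We have the identity
$$\Lambda H_G^TH_G\Lambda^T-c^2\Lambda_0F_G^TF_G\Lambda_0^T=\Lambda H_G^T\Delta+c\,\Delta^TF_G\Lambda_0^T .$$
After division by $n$, the two Gram matrices are within $C\rho$ of the identity. The trace norm of a product is at most the product of the Frobenius norms. Eqs. 13 and 14 therefore give
$$\|\Lambda\Lambda^T-c^2\Lambda_0\Lambda_0^T\|_*\le Cp\,(\rho+\chi+\chi^2). \tag{21}$$
With Eq. 20, this proves Eq. 5.

**Step 6: the error variances.** Let $w_i=\gamma_i^{1/2}y_i-\theta_i$ and $S_j=\sum_iw_{ij}^2$. For $i\in G$,
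$$w_i-ce_i=(b_i-c)e_i-(\theta_i-b_i\theta_{0i}),$$
so $\sum_{i\in G}|w_i-ce_i|^2\le CX$. It follows that
$$\sum_j\Big|\sum_{i\in G}(w_{ij}^2-c^2e_{ij}^2)\Big|\le Cnp(\chi+\chi^2).$$
Eq. 8, with $u$ proportional to the indicator of $G$, gives
$$\sum_j\Big|\sum_{i\in G}e_{ij}^2-n\sigma_{0j}^2\Big|\le Cp(\sqrt n+|J|).$$
Given $(k,\Lambda,H,\Sigma)$, Lemma A.1 and Eq. 14 bound the expectation of $\sum_{i\in J}|w_i|^2$ by $Cnp\rho(1+\delta)^2$. Writing $v_j=c^2\sigma_{0j}^2$ and using Eq. 20, we conclude that
$$\mathbb E\sum_j|S_j/n-v_j|\le CpR. \tag{22}$$

Let $[x]$ be the point of $[1/L,L]$ nearest to $x$. Given all other variables, $u=\sigma_j^{-2}$ has density proportional to $e^{-\varphi(u)}$ on $[1/L,L]$, where
$$\varphi(u)=(b_\sigma+S_j/2)u-(a_\sigma+n/2-1)\log u,\qquad\varphi''\ge n/(4L^2).$$
Let $u^*$ minimize $\varphi$ on this interval. Integration by parts shows that the conditional mean of $(u-u^*)\varphi'(u)$ is at most one. So the conditional mean of $(u-u^*)^2$ is at most $4L^2/n$. Also $1/u^*=[(S_j+2b_\sigma)/(n+2a_\sigma-2)]$ is within $C/n$ of $[S_j/n]$. Together with Eq. 22, this gives
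$$\mathbb E\sum_j|\sigma_j^2-[v_j]|\le CpR .$$

It remains to remove the brackets. Since $\max_jv_j/\min_jv_j\le L^2$, the $v_j$ cannot fall on both sides of $[1/L,L]$. So the numbers $v_j/[v_j]-1$ are all nonnegative or all nonpositive. The definition of $c$ says that $\sum_jv_j/\sigma_j^2=p$. Hence
$$\sum_j\Big|\frac{v_j}{[v_j]}-1\Big|=\Big|\sum_jv_j\Big(\frac1{[v_j]}-\frac1{\sigma_j^2}\Big)\Big|\le C\sum_j|\sigma_j^2-[v_j]| .$$
Thus $\mathbb E\|\Sigma-c^2\Sigma_0\|_*\le CpR$. By Eqs. 20 and 21, $\mathbb E\|\Omega-c^2\Omega_0\|_*\le CpR$ as well. Finally,
$$D(\Omega,\Omega_0)\le\frac{2\|\Omega-c^2\Omega_0\|_*}{c^2\operatorname{tr}\Omega_0},\qquad c^2\operatorname{tr}\Omega_0\ge p/L^3,$$
which proves Eq. 4. ∎

### Proof of Theorem 3.4

We use two-point arguments. The second follows the indistinguishability method of Chen et al. (2018). Let $v=(1,\dots,1)^T$ and $x_i=g_iv/\sqrt2+z_i$, where $z_i$ is standard normal and $g_i$ is symmetric with variance $s\in[1,2]$. The covariance is $\Omega_s=I+svv^T/2$, and
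$$D(\Omega_s,\Omega_{s'})=2\Big(1-\frac1p\Big)\Big|\frac1{1+s/2}-\frac1{1+s'/2}\Big|\ge\frac{|s-s'|}8 .$$

First let $g_i$ be normal with variance $1$ or $1+n^{-1/2}$. By data processing, the Kullback-Leibler divergence of the second sample law from the first is at most $1/4$. Their total variation distance is thus below $1/2$. In one of the two models, the loss is at least $n^{-1/2}/16$ with probability at least $1/4$.

Next, for $\varepsilon>0$, let $g_i$ be a random sign. Obtain $g_i'$ by multiplying $g_i$ by $\{1+\log(e/\varepsilon)\}^{1/2}$ with probability $\varepsilon/2$. Its variance is $1+h(\varepsilon)/2$, and both standardized laws satisfy (D) with $M=2$. With probability at least $1/2$, the coupled samples differ in at most $\varepsilon n$ observations. The adversary then turns the second sample into the first, so the estimator returns the same value in both models. In one of them, the loss is at least $h(\varepsilon)/32$ with probability at least $1/4$. Taking the larger of the two bounds completes the proof. ∎
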